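\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ah}{\mathcal{A}_h}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Upper and lower bounds for non-overlapping additive Schwarz preconditioners for high-order discontinuous Galerkin methods with non-nested and non-convex coarse grids}
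\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-level non-overlapping additive Schwarz preconditioner of Antonietti, Houston, Pennesi and S\"uli for interior penalty discretizations on quasi-uniform polytopic grids. Let $h\le\HH\le H$ be the sizes of the fine elements, the subdomains and the coarse elements, and let $p\ge q$ be the fine and coarse degrees. Under a density condition on the subdomain boundaries, we bound the condition number by a local contrast of the diffusion coefficient times
$O\bigl(p^2H/(qh)+p^2H^2/(q^2h\HH)\bigr)$
in three cases: the coarse elements are arbitrary unions of subdomains; the coarse grid is arbitrary and $q\gtrsim\log(p\HH/h)$; or $q$ is arbitrary, the fine elements are uniformly star-shaped, and both grids have locally boundedly many faces. The last two cases require no nestedness and improve the earlier non-nested bound $O(p^4H^2/(q^2h^2))$. For a constant coefficient, large $pH/(qh)$, and explicit geometric conditions that include Cartesian grids, we prove matching lower bounds.
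\end{abstract}

\noindent\textbf{Keywords:} additive Schwarz methods, discontinuous Galerkin methods, non-nested polytopic grids, lower bounds.

\section{Introduction}

Discontinuous Galerkin (DG) methods use polynomials defined directly in physical coordinates, and can therefore be formulated on very general polytopic grids \cite{CDGH,CDG}. This freedom is particularly useful for two-level solvers, since a coarse space can be built on almost any partition of the domain. In practice the coarse partition is obtained either by agglomerating fine elements or by meshing the domain a second time. The first procedure gives ragged, non-convex elements. The second gives a grid that is not nested with the fine one. We ask how much these features cost in a non-overlapping Schwarz method.

Write $h$, $\HH$ and $H$ for the sizes of the fine elements, the subdomains and the coarse elements, and $p$ and $q$ for the fine and coarse polynomial degrees. For nested standard grids, with subdomains made of coarse elements, Feng and Karakashian \cite{FK} proved a condition number bound of order $H/h$. Antonietti and Houston \cite{AH} obtained $p^2H/h$, and Antonietti, Houston and Smears \cite{AHS} lowered this to $p^2H/(qh)$; see also \cite{Sm}. Dolej\v{s}\'i and Hammerbauer \cite{DH} later found the same order for a hybrid variant. Subdomains smaller than the coarse elements were analyzed by Dryja and Krzy\.zanowski \cite{DK}, with the bound $H^2/(h\HH)$, and in the $hp$ setting by Krzy\.zanowski \cite{Kr}. Other work changes the preconditioner or the discretization, using overlapping vertex patches \cite{ASVZ,LZ}, spectral coarse spaces \cite{FLS}, or a conforming fine space with star-shaped agglomerates \cite{BM}.

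The closest work to ours is that of Antonietti, Houston, Pennesi and S\"uli \cite{AHPS}, who treated polytopic grids. Put
\begin{equation}\label{eq:KK}
\KK:=\frac{p^2}{q}\frac Hh+\frac{p^2}{q^2}\frac{H^2}{h\HH}.
\end{equation}
For nested grids with convex coarse elements $\D_j$, they proved that the additive Schwarz operator $P_{ad}$ has condition number
\begin{equation}\label{eq:old1}
K(P_{ad})\lesssim (N_{\mathbb S}+1)\,\max_j\frac{\sup_{\D_j}\rho}{\inf_{\D_j}\rho}\;\KK,
\end{equation}
where $\rho$ is the diffusion coefficient and $N_{\mathbb S}$ bounds the number of neighbours of a subdomain \cite[Theorem 6.5, Remark 6.6]{AHPS}. They also noted that, for constant $\rho$, the global argument of \cite{AHS} can replace the convexity of the $\D_j$. For non-nested grids, a convex domain, $\rho\equiv1$ and one element per subdomain, they obtained the weaker estimate
\begin{equation}\label{eq:old2}
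K(P_{ad})\lesssim (N_{\mathbb S}+1)\,\frac{p^4}{q^2}\frac{H^2}{h^2}
\end{equation}
in \cite[Appendix B]{AHPS}. We know of no later improvement of either bound for this preconditioner.

We show that the same preconditioner satisfies $K(P_{ad})\lesssim\chi_\rho\KK$ without convexity and without nestedness (Theorem~\ref{thm:main}). We keep the basic fine-grid assumption of \cite{AHPS} and impose a density condition on the subdomain boundaries, which is automatic for one element per subdomain. Any one of the following is then sufficient:
\begin{enumerate}[label=(\alph*),nosep]
\item the coarse elements are unions of subdomains, of any shape;
\item $q\gtrsim\log(p\HH/h)$, the coarse grid being arbitrary;
\item the fine elements are uniformly star-shaped and both grids have locally boundedly many faces, $q$ being arbitrary.
\end{enumerate}
The factor $\chi_\rho$ is the contrast of $\rho$ over distances of order $H$. Jumps between regions that are resolved by both the subdomains and the coarse grid do not enter it, provided these regions satisfy a measure density condition and a Poincar\'e inequality. The result contains \eqref{eq:old1}. On non-nested grids with one element per subdomain, it lowers the growth in $p$ from $p^2$ to $p$ when $q=p$, and, in case (c), from $p^4$ to $p^2$ when $q$ is fixed. We also prove that both terms of $\KK$ are attained when $\rho\equiv1$ and $pH/(qh)$ is large, under the geometric conditions of Theorem~\ref{thm:lower}.

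As in \cite{AHS,Sm,AHPS}, we pass from a DG function to a coarse function through a conforming approximant. We construct it by local averaging, which avoids elliptic regularity. We then smooth it so strongly that its Taylor polynomials on nearby coarse elements agree up to an error that is exponentially small in $q$. The coarse function is thus almost continuous, and the position of the coarse interfaces hardly matters. For small $q$ we need a further result: the $L^2$-projection onto polynomials of degree $p$ of a function with planar jumps has a boundary trace that is bounded independently of $p$ and of the location of the jumps.

Sections~\ref{sec:dg} and~\ref{sec:as} describe the discretization and the preconditioner. Section~\ref{sec:bg} collects the analytical tools, and Section~\ref{sec:pre} constructs the approximants. The upper bound is proved in Section~\ref{sec:cond} and the lower bounds in Section~\ref{sec:low}. Appendix~\ref{app} contains the proof of the projection estimate.

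\section{DG method on polytopic grids}\label{sec:dg}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope. We discretize $-\nabla\cdot(\rho\nabla u)=f$ in $\Omega$ with $u=0$ on $\partial\Omega$. The grid $\T_h$ consists of finitely many disjoint open polytopes $\kappa$, of diameter $h_\kappa$, which cover $\Omega$ up to a null set, and $h:=\max h_\kappa$. Element boundaries are divided into $(d-1)$-simplices, called faces, each of which is shared by two elements or lies on $\partial\Omega$. We put $\Gamma_h:=\bigcup_\kappa\partial\kappa$. The coefficient equals a constant $\rho_\kappa>0$ on each $\kappa$.

We write $\|\cdot\|_U$ for the $L^2(U)$-norm, $|U|$ for the volume or surface measure of $U$, and $B(x,r)$ for an open ball. Constants hidden in $\lesssim$, $\gtrsim$ and $\eqsim$ may depend on $\Omega$, on the penalty constant and on the constants in the hypotheses in force. They do not depend on $h,\HH,H,p,q$ or $\rho$. Our standing hypothesis on $\T_h$ is \cite[Assumption 2.2]{AHPS}, together with the quasi-uniformity assumed there.

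\begin{assumption}\label{ass:fine}
Every $\kappa\in\T_h$ has $h_\kappa\eqsim h$, and its faces are the bases of pairwise disjoint open simplices in $\kappa$ of height $\gtrsim h$.
\end{assumption}

Let $\PP_p$ denote the polynomials of total degree at most $p\ge1$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:fine} we have $|\kappa|\eqsim h^d$ and $|\partial\kappa|\lesssim h^{d-1}$. Moreover, for all balls $B(x,r)$, all $w\in H^1(\kappa)$ and all $u\in\PP_p$,
\begin{gather}
|\Gamma_h\cap B(x,r)|\lesssim r^{d-1}+r^d/h,\label{eq:dens}\\
\|w\|_{\partial\kappa}^2\lesssim h^{-1}\|w\|_\kappa^2+\|w\|_\kappa\|\nabla w\|_\kappa,\label{eq:trace}\\
\|u\|_{\partial\kappa}^2\lesssim p^2h^{-1}\|u\|_\kappa^2,\qquad \|\nabla u\|_\kappa\lesssim p^3h^{-1}\|u\|_\kappa.\label{eq:inv}
\end{gather}
\end{lemma}

\begin{proof}
On the simplex with base $F$ and apex $x_F$, apply the divergence theorem to $|\psi(x)|(x-x_F)$. Summing over $F$ gives
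\[
\|\psi\|_{L^1(\partial\kappa)}\lesssim h^{-1}\|\psi\|_{L^1(\kappa)}+\|\nabla\psi\|_{L^1(\kappa)}.
\]
The choice $\psi=w^2$ gives \eqref{eq:trace}. A cut-off function for $B(x,r)$ gives \eqref{eq:dens} after summation over $\kappa$. The choice $\psi=1$ gives $h|\partial\kappa|\lesssim|\kappa|\lesssim h^d$, and the isoperimetric inequality $|\kappa|^{1-1/d}\lesssim|\partial\kappa|$ then yields $|\kappa|\gtrsim h^d$.

The first bound in \eqref{eq:inv} is \cite[Lemma 5.2]{AHPS}. For the second, let $m_n$ be the $L^2(\kappa)$ operator norm of $\partial_i$ on $\PP_n$. For $u\in\PP_n$, integration by parts and the first bound give
\[
\|\partial_iu\|_\kappa^2\le\|u\|_\kappa\|\partial_i^2u\|_\kappa+\|u\|_{\partial\kappa}\|\partial_iu\|_{\partial\kappa}\le(m_{n-1}+Cn^2/h)\|u\|_\kappa\|\partial_iu\|_\kappa.
\]
Hence $m_n\le m_{n-1}+Cn^2/h$, and $m_0=0$.
\end{proof}

Let $V_h$ be the space of functions that belong to $\PP_p$ on each element, and let $\nabla_h$ be the elementwise gradient. On a face shared by $\kappa^\pm$, with outward normals $n^\pm$, let $\langle\cdot\rangle$ be the harmonic mean of the two values, and set
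\[
\jump v:=v^+n^++v^-n^-,\qquad \avg{\rho\nabla_hv}:=\tfrac12\langle\rho_\kappa\rangle(\nabla v^++\nabla v^-).
\]
On a boundary face, $\jump v:=vn$ and both averages are the one-sided values. With $\sigma:=C_\sigma\langle\rho_\kappa\rangle p^2/\langle h_\kappa\rangle$, the symmetric interior penalty form and its energy norm are
\begin{align*}
\Ah(u,v)&:=\int_\Omega\rho\nabla_hu\cdot\nabla_hv+\int_{\Gamma_h}\bigl(\sigma\jump u\cdot\jump v-\avg{\rho\nabla_hu}\cdot\jump v-\avg{\rho\nabla_hv}\cdot\jump u\bigr),\\
\|v\|_{h,\rho}^2&:=\|\rho^{1/2}\nabla_hv\|_\Omega^2+\|\sigma^{1/2}\jump v\|_{\Gamma_h}^2.
\end{align*}
We fix $C_\sigma$ large enough that $\Ah(v,v)\eqsim\|v\|_{h,\rho}^2$ on $V_h$; see \cite[Lemma 5.1]{AHPS}. Note that $\sigma\eqsim\min(\rho_{\kappa^+},\rho_{\kappa^-})\,p^2/h$ on interior faces.

\section{Non-overlapping additive Schwarz preconditioner}\label{sec:as}

We recall the method of \cite[Section 3]{AHPS}. An \emph{agglomerate} of open sets is the interior of the union of their closures.

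\medskip
\textbf{Local solvers.} The partition $\T_\HH=\{\Omega_1,\dots,\Omega_{N_\HH}\}$ of $\Omega$ consists of agglomerates of fine elements. We put $\HH:=\max_i\diam\Omega_i$ and $\Gamma_\HH:=\bigcup_i\partial\Omega_i$. The space $V_i$ consists of the functions in $V_h$ that vanish outside $\Omega_i$. The choice $\T_\HH=\T_h$ is called the massively parallel case.

\medskip
\textbf{Coarse solver.} The coarse grid $\T_H=\{\D_1,\dots,\D_{N_H}\}$ consists of disjoint non-empty open subsets of $\Omega$ that cover it up to a null set. They need not be connected or polytopic. We put $H:=\max_j\diam\D_j$ and $\Gamma_H:=\bigcup_j\partial\D_j$, and we always assume $\HH\le H$ and $1\le q\le p$. Let $V_H$ be the space of functions that belong to $\PP_q$ on each $\D_j$. The prolongation is the $L^2(\Omega)$-projection $\Pi_h$ onto $V_h$, and $V_0:=\Pi_hV_H$. We abbreviate
\[
\ell:=H/q,\qquad\text{so that}\qquad \KK=\frac{p^2}{h}\Bigl(\ell+\frac{\ell^2}{\HH}\Bigr)\ge1.
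\]

Let $P_i$ be the $\Ah$-orthogonal projection onto $V_i$. The Schwarz operator is $P_{ad}:=\sum_{i=0}^{N_\HH}P_i$, and $K(P_{ad})$ is the ratio of its extreme eigenvalues. Define
\[
\tn w^2:=\sum_{i=1}^{N_\HH}\|w\one_{\Omega_i}\|_{h,\rho}^2 .
\]

\begin{lemma}\label{lem:abstract}
Under Assumption~\ref{ass:fine},
\[
K(P_{ad})\eqsim\max_{0\ne v\in V_h}\min_{v_0\in V_0}\frac{\|v_0\|_{h,\rho}^2+\tn{v-v_0}^2}{\|v\|_{h,\rho}^2}
\eqsim1+\max_{0\ne v\in V_h}\min_{v_0\in V_0}\frac{\tn{v-v_0}^2}{\|v\|_{h,\rho}^2}.
\]
\end{lemma}

\begin{proof}
By \cite[Lemma 2.5]{TW}, $\Ah(P_{ad}^{-1}v,v)$ is the minimum of $\sum_{i\ge0}\Ah(v_i,v_i)$ over all decompositions $v=\sum_{i\ge0}v_i$ with $v_i\in V_i$. Since $v_0$ determines the other terms, the middle expression is equivalent to $1/\lambda_{\min}(P_{ad})$. A face belongs to at most two subdomains, so $\|w\|_{h,\rho}^2\le2\tn w^2$. With the triangle inequality, this gives $\lambda_{\max}(P_{ad})\lesssim1$ and the second equivalence. Finally, $\lambda_{\max}(P_{ad})\ge\lambda_{\max}(P_1)=1$.
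\end{proof}

The shape of the subdomains enters the upper bound only through the following condition.

\begin{assumption}\label{ass:sub}
For all $x\in\R^d$ and $r>0$, $\ |\Gamma_\HH\cap B(x,r)|\lesssim r^{d-1}+r^d/\HH$.
\end{assumption}

By \eqref{eq:dens}, this holds in the massively parallel case. For the same reason it holds whenever $\T_\HH$ satisfies Assumption~\ref{ass:fine} with $\HH$ in place of $h$, as is required in \cite{AHPS}.

To describe the dependence on $\rho$, we divide $\Omega$ into \emph{regions}. They play no part in the algorithm.

\begin{assumption}\label{ass:reg}
The family $\mathcal G$ is a partition of $\Omega$ into agglomerates of subdomains, and every coarse element lies in one of them. There is $\lambda\ge1$ such that, for all $G\in\mathcal G$, $x\in G$ and $w\in W^{1,1}(G)$,
\begin{align}
|G\cap B(x,r)|&\gtrsim r^d &&(0<r\le H),\label{eq:fat}\\
\int_{G\cap B(x,r)}|w-w_{x,r}|&\lesssim r\int_{G\cap B(x,\lambda r)}|\nabla w| &&(r>0),\label{eq:poin}
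\end{align}
where $w_{x,r}$ is the mean of $w$ over $G\cap B(x,r)$.
\end{assumption}

The local contrast at distance $s$ is
\[
\chi_\rho(s):=\max_{G\in\mathcal G}\ \operatorname{ess\,sup}\{\rho(x)/\rho(y):\ x,y\in G,\ |x-y|<s\}.
\]

\begin{remark}\label{rem:reg}
Conditions \eqref{eq:fat} and \eqref{eq:poin} hold for every uniform domain of diameter $\gtrsim H$, with constants controlled by the uniformity constant \cite{BS}. Bounded connected Lipschitz domains are uniform. Hence \emph{$\mathcal G=\{\Omega\}$ is always admissible}, whatever the coarse grid. If the coarse elements are agglomerates of subdomains and are convex with $|\D_j|\eqsim H^d$, we may also take $\mathcal G=\T_H$. In that case \eqref{eq:fat} follows by a homothety with centre $x$, and \eqref{eq:poin} is the Poincar\'e inequality on a convex set \cite{AD}.
\end{remark}

\section{Analytical background}\label{sec:bg}

We need a trace inequality on $\Gamma_\HH$, a special mollifier, and an estimate for the projection of a discontinuous function.

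\begin{lemma}\label{lem:mz}
Under Assumption~\ref{ass:sub}, let $B=B(z,4H)$ and $B^+=B(z,7H)$. Every locally Lipschitz function $w$ on $\R^d$ satisfies
\[
\|w\|_{\Gamma_\HH\cap B}^2\lesssim\HH^{-1}\|w\|_{B^+}^2+\|w\|_{B^+}\|\nabla w\|_{B^+}.
\]
\end{lemma}

\begin{proof}
We use the theorem of Meyers and Ziemer \cite{MZ}: if a Radon measure $\nu$ satisfies $\nu(B(x,r))\le r^{d-1}$ for all balls, then $\int|f|\,d\nu\le C_d\|\nabla f\|_{L^1(\R^d)}$ for all compactly supported Lipschitz $f$. Up to a constant factor, surface measure on $\Gamma_\HH\cap B(y,\HH)$ is such a measure. Take $f=\psi w^2$, where $\psi$ is a cut-off function for $B(y,\HH)$ supported in $B(y,2\HH)$. Then sum over a covering of $B$ by balls $B(y,\HH)$, $y\in B$, whose doubles have bounded overlap.
\end{proof}

Fix a radial function $0\le\beta\in C_c^\infty(B(0,1))$ with integral one. Fix also a Schwartz function $\varphi\ge0$ with integral one and $\varphi(0)>0$, whose Fourier transform is supported in the closed unit ball. A multiple of the square of the Fourier transform of $\beta(2\,\cdot)$ will do. We write $\beta_r:=r^{-d}\beta(\cdot/r)$ and $\varphi_r:=r^{-d}\varphi(\cdot/r)$. The next proof uses the classical construction of cut-off functions by repeated convolution \cite[Section 1.4]{Ho}.

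\begin{lemma}\label{lem:kernel}
For each $\gamma\in(0,1)$ there is $A=A(\gamma,d)\ge1$ with the following property. For all $q\ge1$ and $H>0$ there is a smooth $\eta\ge0$ with integral one, vanishing outside $B(0,3AH)$, such that for every unit vector $e$
\[
\int_{\R^d}|x|\,\eta(x)\,dx\lesssim\frac Hq,\qquad
\frac{(9H)^q}{q!}\,\|\partial_e^q\eta\|_{\R^d}\lesssim\frac{\gamma^q}{q}H^{-d/2}.
\]
The constants depend only on $\gamma$ and $d$.
\end{lemma}

\begin{proof}
By scaling we may take $H=1$. Put $r:=A/q$ and $\psi:=\one_{B(0,2A)}*\beta_r*\dots*\beta_r$, with $q$ factors $\beta_r$. Then $0\le\psi\le1$, $\psi=1$ on $B(0,A)$, and $\psi=0$ outside $B(0,3A)$. Placing each derivative on a different factor gives $|\partial_e^j\psi|\le(C/r)^j$ for $j\le q$, where $C=\|\nabla\beta\|_{L^1}$.

Let $\eta:=\psi\varphi_r/\int\psi\varphi_r$. The denominator is at least $\int_{B(0,1)}\varphi>0$, so the first moment of $\eta$ is $O(r)$. By Plancherel's theorem, $\|\partial_e^j\varphi_r\|_{\R^d}\le r^{-j-d/2}\|\varphi\|_{\R^d}$. The Leibniz rule and $q^q\le3^qq!$ now give
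\[
\|\partial_e^q\eta\|_{\R^d}\lesssim r^{-d/2}\Bigl(\frac{C+1}{r}\Bigr)^q\le q^{d/2}\Bigl(\frac{3(C+1)}{A}\Bigr)^qq!.
\]
It suffices to take $A=54(C+1)/\gamma$.
\end{proof}

\begin{theorem}\label{thm:proj}
Let $\kappa\subset B(0,1)$ be an open polytope that is star-shaped with respect to $B(0,c_*)$, and let $\Pi$ be the $L^2(\kappa)$-projection onto $\PP_p$. Let $D$ be an intersection of at most $N$ half-spaces, and let $\phi$ be Lipschitz on $B(0,1)$ with $|\phi|\le1$ and $|\nabla\phi|\le1$. If $\kappa$ has at most $N$ faces, then
\begin{equation}\label{eq:proj}
\|\Pi(\phi\one_D)\|_{\partial\kappa}+p^{-1}\|\nabla\Pi(\phi\one_D)\|_\kappa\le C(c_*,N).
\end{equation}
For an arbitrary number of faces, the left-hand side is at most $C(c_*,N)\log(2p)$.
\end{theorem}

The proof is given in Appendix~\ref{app}. The set $D$ may cut off an arbitrarily thin sliver of $\kappa$. Inverse inequalities alone would give $O(p)$ in \eqref{eq:proj}, which corresponds to the extra factor $p^2$ in \eqref{eq:old2}. For functions in $H^1$, boundary stability of $\Pi$ was proved on simplices by Melenk and Wurzer \cite{MW}, and on star-shaped sets by Chaumont-Frelet, Lemaire and Marczewski \cite[Theorem 3.10]{CLM}. A jump is a borderline case for such estimates, which lead to the logarithmic bound. Most of the appendix is devoted to removing the logarithm.

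\section{Preliminary results}\label{sec:pre}

In this section Assumptions~\ref{ass:fine}, \ref{ass:sub} and~\ref{ass:reg} are in force, and $v\in V_h$ and $G\in\mathcal G$ are fixed. For a ball $B$ we put
\[
|v|_{G,B}^2:=\|\nabla_hv\|_{G\cap B}^2+\frac{p^2}{h}\|\jump v\|_{\Gamma_h\cap G\cap B}^2 .
\]
Since $G$ is open, jumps across $\partial G$ are not included. We first construct a conforming approximant on all of $\R^d$. Averaging over a radius that grows with the distance from $G$ is a version of the Whitney--Jones extension \cite{Jo}, and the telescoping argument is standard in the theory of Poincar\'e inequalities \cite{HK}.

\begin{theorem}\label{thm:conf}
There is a locally Lipschitz function $\tilde v$ on $\R^d$ such that, for all $z\in G$ and $a\ge1$, the balls $B=B(z,aH)$ and $B'=B(z,40\lambda aH)$ satisfy
\[
\|\nabla\tilde v\|_B+\frac ph\|v-\tilde v\|_{G\cap B}\lesssim|v|_{G,B'}.
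\]
The constant may depend on $a$.
\end{theorem}

\begin{proof}
Put $\tau:=h/p$. The function $v|_G$ has bounded variation. Its variation measure $\mu$ is the restriction to $G$ of $|\nabla_hv|\,dx+|\jump v|\,ds$. Strict approximation by smooth functions \cite[Theorem 3.9]{AFP} extends \eqref{eq:poin} to $v$, with right-hand side $r\mu(B(x,\lambda r))$. Let $\mu_s(x):=s^{-d}\mu(B(x,s))$. By the Cauchy--Schwarz inequality and \eqref{eq:dens},
\[
\mu_s(x)^2\lesssim s^{-d}\Bigl(\|\nabla_hv\|_{G\cap B(x,s)}^2+(s^{-1}+h^{-1})\|\jump v\|_{\Gamma_h\cap G\cap B(x,s)}^2\Bigr).
\]
Thus, if the $s$-neighbourhood of a set $U$ lies in $B'$, Fubini's theorem gives
\begin{equation}\label{eq:mu}
\|\mu_s\|_U\lesssim(1+\tau/s)^{1/2}\,|v|_{G,B'}.
\end{equation}

Set $r(x):=\tau+4\dist(x,G)$ and $\vartheta(x,y):=\max\{r(x)-|x-y|,0\}$, and define
\[
\tilde v(x):=\int_G\vartheta(x,y)v(y)\,dy\Big/\int_G\vartheta(x,y)\,dy.
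\]
The denominator is positive and $\vartheta$ is $5$-Lipschitz in $x$, so $\tilde v$ is locally Lipschitz. Let $x\in B$ and $r=r(x)$, so that $r\le5aH$. Choose $x'\in G$ with $|x-x'|\le r/4$. Since $\vartheta(x,\cdot)\ge r/2$ on $B(x',r/4)$, the denominator is $\gtrsim r^{d+1}$ by \eqref{eq:fat}. The quotient rule therefore gives, for almost every $x\in B$ and every constant $c$,
\begin{equation}\label{eq:quot}
|\tilde v(x)-c|+r|\nabla\tilde v(x)|\lesssim r^{-d}\int_{G\cap B(x,r)}|v-c|.
\end{equation}

Take $c=v_{x',2r}$ and apply \eqref{eq:poin} on $B(x',2r)\supset B(x,r)$. As $\tau\le r$, this yields
\[
|\nabla\tilde v(x)|\lesssim\mu_{3\lambda r}(x)\lesssim r^{-d}\int_{B(x,4\lambda r)}\mu_\tau .
\]
The last expression is bounded by a multiple of the Hardy--Littlewood maximal function of $\mu_\tau\one_U$, where $U=B(z,21\lambda aH)$. The maximal theorem and \eqref{eq:mu} give the gradient bound.

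For $x\in(G\cap B)\setminus\Gamma_h$ we have $r(x)=\tau$, and $v_{x,s}\to v(x)$ as $s\to0$. By \eqref{eq:fat} and \eqref{eq:poin}, $|v_{x,s}-v_{x,s/2}|\lesssim s\mu_{\lambda s}(x)$ for $s\le\tau$. Together with \eqref{eq:quot} for $c=v_{x,\tau}$, this gives
\[
|\tilde v(x)-v(x)|\lesssim\sum_{k\ge0}2^{-k}\tau\,\mu_{\lambda2^{-k}\tau}(x).
\]
By \eqref{eq:mu}, the $k$th term has $L^2(G\cap B)$-norm $\lesssim2^{-k/2}\tau|v|_{G,B'}$. Summing over $k$ completes the proof.
\end{proof}

Now fix $\gamma\in(0,1)$, on which constants may depend, and take $A$ and $\eta$ from Lemma~\ref{lem:kernel}. Set
\[
g:=\eta*\tilde v,\qquad \Lambda:=80\lambda(7+3A).
\]
For each coarse element $\D_j\subset G$ choose a point $z_j\in\D_j$, and let $T_j\in\PP_q$ be the Taylor polynomial of $g$ at $z_j$.

\begin{lemma}\label{lem:smooth}
Let $z\in G$, $B:=B(z,4H)$ and $E_z:=|v|_{G,B(z,\Lambda H/2)}^2$. Then
\begin{equation}\label{eq:g}
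\|\nabla g\|_B^2\lesssim E_z,\qquad
\sum_{\kappa\subset G\cap B}\bigl\|v|_\kappa-g\bigr\|_{\partial\kappa\cap\Gamma_\HH}^2\lesssim\Bigl(\ell+\frac{\ell^2}{\HH}\Bigr)E_z .
\end{equation}
Moreover, for every $\D_j\subset G$ that meets $B$,
\begin{equation}\label{eq:taylor}
|g-T_j|+H|\nabla(g-T_j)|\lesssim\varepsilon_z:=\gamma^q\,\ell\,H^{-d/2}E_z^{1/2}\qquad\text{on all of }B.
\end{equation}
\end{lemma}

\begin{proof}
Theorem~\ref{thm:conf} with $a=7+3A$ gives $\|\nabla\tilde v\|_{B(z,aH)}^2\lesssim E_z$. Let $B^+=B(z,7H)$. Minkowski's inequality and the moment bound for $\eta$ show that
\[
\|\nabla g\|_{B^+}^2\lesssim E_z,\qquad\|\tilde v-g\|_{B^+}^2\lesssim\ell^2E_z.
\]
Hence $\|\tilde v-g\|_{\Gamma_\HH\cap B}^2\lesssim(\ell+\ell^2/\HH)E_z$ by Lemma~\ref{lem:mz}. Also, \eqref{eq:trace} and Theorem~\ref{thm:conf} give
\[
\sum_{\kappa\subset G\cap B}\bigl\|v|_\kappa-\tilde v\bigr\|_{\partial\kappa}^2\lesssim\frac hpE_z\le\ell E_z.
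\]
This proves \eqref{eq:g}.

For $x\in B$, the segment from $z_j$ to $x$ lies in $B(z,5H)$ and has length at most $9H$. Let $e$ be its direction. The Taylor polynomial of degree $q-1$ of $\nabla g$ is $\nabla T_j$, and $\partial_e^q\nabla g=(\partial_e^q\eta)*\nabla\tilde v$. Along the segment we therefore have
\[
|\nabla(g-T_j)|\le\frac{(9H)^q}{q!}\|\partial_e^q\eta\|_{\R^d}\|\nabla\tilde v\|_{B(z,aH)}\lesssim\frac{\varepsilon_z}{H}.
\]
Integrating along the segment gives the bound for $g-T_j$.
\end{proof}

\section{Condition number estimates}\label{sec:cond}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:fine}, \ref{ass:sub} and~\ref{ass:reg} hold, with $\HH\le H$ and $1\le q\le p$. Suppose that at least one of the following conditions is satisfied.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every coarse element is an agglomerate of fine elements, and $|\Gamma_H\cap B(x,H)|\lesssim H^d/\HH$ for all $x$. This holds in particular if every coarse element is an agglomerate of subdomains.
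\item $q\ge c_0\log(p\HH/h)$ for a fixed $c_0>0$.
\item Every fine element is star-shaped with respect to a ball of radius $\gtrsim h$ and has $O(1)$ faces, and for all $x$ the set $\Gamma_H\cap B(x,H)$ is contained in $O(1)$ hyperplanes.
\end{enumerate}
Then there is $\Lambda$, depending only on $d$, $\lambda$ and, in case \textup{(b)}, $c_0$, such that
\begin{equation}\label{eq:main}
K(P_{ad})\lesssim\chi_\rho(\Lambda H)\Bigl(\frac{p^2}{q}\frac Hh+\frac{p^2}{q^2}\frac{H^2}{h\HH}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Take $\gamma=\exp(-2/c_0)$ in case (b) and $\gamma=1/2$ otherwise. Given $v\in V_h$, carry out the construction of Section~\ref{sec:pre} in every region, and define $v_H\in V_H$ by $v_H|_{\D_j}:=T_j$. By Lemma~\ref{lem:abstract}, it suffices to show that $w:=v-\Pi_hv_H$ satisfies
\begin{equation}\label{eq:goal}
\tn w^2\lesssim\chi_\rho(\Lambda H)\,\KK\,\|v\|_{h,\rho}^2 .
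\end{equation}

\emph{Localization.} In each region $G$ choose a maximal set $Z_G$ of points at mutual distance at least $H$. For $z\in Z_G$, let $\T_z$ be the set of fine elements in $G$ that meet $B(z,H)$. Every element belongs to some $\T_z$. Let $\T_z^+$ be the set of fine elements contained in $G\cap B(z,3H)$. It contains $\T_z$ and all neighbours of its elements across faces not in $\Gamma_\HH$. For piecewise smooth $u$ on $G$ put
\[
N_z(u)^2:=\sum_{\kappa\in\T_z}\Bigl(\|\nabla u\|_\kappa^2+\frac{p^2}{h}\bigl\|u|_\kappa\bigr\|_{\partial\kappa\cap\Gamma_\HH}^2+\frac{p^2}{h}\|\jump u\|_{\partial\kappa\setminus\Gamma_\HH}^2\Bigr).
\]
With $\rho_z:=\max_{\kappa\in\T_z}\rho_\kappa$, we have $\tn w^2\lesssim\sum_G\sum_{z\in Z_G}\rho_zN_z(w)^2$. Writing $B_z^*:=B(z,\Lambda H/2)$, we also have
\[
\rho_zE_z\lesssim\chi_\rho(\Lambda H)\bigl(\|\rho^{1/2}\nabla_hv\|_{G\cap B_z^*}^2+\|\sigma^{1/2}\jump v\|_{\Gamma_h\cap G\cap B_z^*}^2\bigr),
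\]
because both sides of each face on the right belong to $G$. The sets $G\cap B_z^*$ have bounded overlap. Thus \eqref{eq:goal} follows once we prove
\begin{equation}\label{eq:local}
N_z(w)^2\lesssim\KK E_z .
\end{equation}

For each fine element $\kappa$ choose a coarse element $\D_{j(\kappa)}$ that meets it, and define $\hat v\in V_h$ by $\hat v|_\kappa:=T_{j(\kappa)}$. Since $\Pi_h\hat v=\hat v$, on $G$ we have
\[
w=w_1+w_2-w_3,\qquad w_1:=v-g,\quad w_2:=g-\hat v,\quad w_3:=\Pi_h(v_H-\hat v).
\]
The definition of $\varepsilon_z$ gives
\begin{equation}\label{eq:budget}
\frac{p^2}{h}\frac{H^d}{\HH}\,\varepsilon_z^2\le\KK E_z .
\end{equation}
In case (b) we have $\gamma^{2q}\le(p\HH/h)^{-4}$, and so also
\begin{equation}\label{eq:budgetb}
\frac{p^6}{h^2}H^d\,\varepsilon_z^2\le\KK E_z .
\end{equation}

\emph{The term $w_1$.} Inside $G$ we have $\jump{w_1}=\jump v$. Hence $N_z(w_1)^2\lesssim\KK E_z$ by \eqref{eq:g}.

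\emph{The term $w_2$.} Let $S$ be the total area of those faces of elements of $\T_z$ that are not in $\Gamma_\HH$ and across which $j(\kappa)$ changes. By \eqref{eq:taylor} and Assumption~\ref{ass:sub},
\[
N_z(w_2)^2\lesssim\Bigl(H^{d-2}+\frac{p^2}{h}\frac{H^d}{\HH}+\frac{p^2}{h}S\Bigr)\varepsilon_z^2 .
\]
In case (a) these faces lie in $\Gamma_H$, so $S\lesssim H^d/\HH$. In case (b) we use $S\lesssim H^d/h$, which follows from \eqref{eq:dens}. In case (c), call an element of $\T_z^+$ \emph{cut} if its closure meets $\Gamma_H$. Cut elements have volume $\eqsim h^d$ and lie within distance $h$ of $O(1)$ hyperplanes, so there are $O((H/h)^{d-1})$ of them. Two adjacent uncut elements lie in the same coarse element, and therefore $S\lesssim H^{d-1}$. In each case \eqref{eq:budget} or \eqref{eq:budgetb} gives $N_z(w_2)^2\lesssim\KK E_z$.

\emph{The term $w_3$.} We have
\[
N_z(w_3)^2\lesssim\sum_{\kappa\in\T_z^+}\Bigl(\|\nabla w_3\|_\kappa^2+\frac{p^2}{h}\bigl\|w_3|_\kappa\bigr\|_{\partial\kappa}^2\Bigr).
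\]
In case (a), $w_3=0$. In case (b), $|v_H-\hat v|\lesssim\varepsilon_z$ on these elements by \eqref{eq:taylor}. The $L^2$-stability of $\Pi_h$ and \eqref{eq:inv} then bound the sum by a multiple of $p^6h^{-2}H^d\varepsilon_z^2$, and \eqref{eq:budgetb} applies.

In case (c), $w_3$ vanishes on uncut elements. Let $\kappa$ be cut, and let $x_\kappa$ be the centre of the ball with respect to which it is star-shaped. Then $\kappa\subset B(x_\kappa,h)\subset B(z,4H)$. The $O(1)$ hyperplanes containing $\Gamma_H\cap B(x_\kappa,h)$ divide $\R^d$ into $O(1)$ convex cells $D$. Almost everywhere on $\kappa$, the function $v_H-\hat v$ is a sum over these cells of terms $(T_j-T_{j(\kappa)})\one_D$, where $\D_j$ meets $\kappa$. By \eqref{eq:taylor},
\[
|T_j-T_{j(\kappa)}|+h|\nabla(T_j-T_{j(\kappa)})|\lesssim\varepsilon_z\qquad\text{on }B(x_\kappa,h).
\]
After scaling, Theorem~\ref{thm:proj} shows that $\kappa$ contributes $O(p^2h^{d-2}\varepsilon_z^2)$. Summing over the cut elements gives
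\[
N_z(w_3)^2\lesssim\frac{p^2}{h}H^{d-1}\varepsilon_z^2\le\KK E_z,
\]
by \eqref{eq:budget}. This proves \eqref{eq:local}.
\end{proof}

\begin{remark}[Nested grids]
Under the hypotheses of \eqref{eq:old1}, case (a) applies with $\mathcal G=\T_H$ and recovers that bound without the factor $N_{\mathbb S}+1$. By Remark~\ref{rem:reg}, the same conclusion holds for non-convex agglomerates that are uniform domains of diameter $\eqsim H$ with a common constant. More generally, suppose that $\rho$ is constant on each region. Then $\chi_\rho=1$, and the coarse elements inside a region may be arbitrary agglomerates of subdomains, even disconnected ones.
\end{remark}

\begin{remark}[Non-nested grids]
Let $\rho\equiv1$, $\T_\HH=\T_h$ and $q=p$. Case (b) with $\mathcal G=\{\Omega\}$ gives
\begin{equation}\label{eq:qp}
K(P_{ad})\lesssim p\,\frac Hh+\frac{H^2}{h^2}
\end{equation}
for every coarse grid, under Assumption~\ref{ass:fine} alone. Here \eqref{eq:old2} gives $p^2H^2/h^2$. The computations in \cite[Example 5]{AHPS}, which stop at $p=9$, show roughly quadratic growth on non-nested grids, in line with \eqref{eq:old2}. By \eqref{eq:qp}, such growth cannot persist as $q=p\to\infty$ if $\Pi_h$ is evaluated exactly. Our constants are not optimized and do not indicate where the transition occurs.
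\end{remark}

\begin{remark}[The remaining cases]
We do not claim \eqref{eq:main} when (a), (b) and (c) all fail. However, the proof gives the following bounds for any fixed $\gamma\in(0,1)$, with $\Lambda$ and the constants depending on $\gamma$. If (c) holds except for the bound on the number of faces of the fine elements, the second part of Theorem~\ref{thm:proj} yields
\[
K(P_{ad})\lesssim\chi_\rho(\Lambda H)\Bigl(\KK+\gamma^{2q}\log^2(2p)\,\frac{p^2H}{q^2h}\Bigr).
\]
If the coarse grid is arbitrary and $\|\nabla u\|_\kappa\lesssim p^2h^{-1}\|u\|_\kappa$ on $\PP_p$, as in \cite[Lemma B.2]{AHPS}, the argument for (b) yields
\[
K(P_{ad})\lesssim\chi_\rho(\Lambda H)\Bigl(\KK+\gamma^{2q}\,\frac{p^4H^2}{q^2h^2}\Bigr).
\]
In particular, this contains \eqref{eq:old2}.
\end{remark}

\section{Lower bounds}\label{sec:low}

In this section $\rho\equiv1$, and Assumptions~\ref{ass:fine} and~\ref{ass:sub} hold. As in Brenner's lower bounds for overlapping methods \cite{Br}, we look for a function that has no good decomposition. We find it by averaging over translates, in the spirit of Kr\"oger's eigenvalue estimates \cite{Ko}. A polytopic DG space may contain very few continuous functions, so we first construct discrete bumps with small jumps.

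\begin{lemma}\label{lem:bump}
Let $B(y_0,2R)\subset\Omega$ with $R\gtrsim h$, and let $40h/p\le r\le R$. For $y\in\R^d$ put $g_y:=\varphi((\cdot-y)/r)$. There is $v_y\in V_h$ such that
\[
\|v_y\|_{h,1}^2+\frac{p^2}{h}\sum_{\kappa\in\T_h}\bigl\|v_y|_\kappa-g_y\bigr\|_{\partial\kappa\cap B(y_0,R)}^2\lesssim r^{d-2}.
\]
\end{lemma}

\begin{proof}
Let $0\le\psi\le1$ be $R^{-1}$-Lipschitz, equal to one on $B(y_0,R)$ and to zero outside $B(y_0,2R)$. Put $s:=40h/p$ and $f:=(\varphi_s*\psi)g_y$. Then $\|\nabla f\|_{\R^d}^2\lesssim r^{d-2}$, and the Fourier transform of $f$ is supported in the ball of radius $k:=p/(20h)$. Since $|\varphi_s*\psi-\psi|\lesssim s/R$, the rapid decay of $\varphi$ and \eqref{eq:dens} give
\begin{equation}\label{eq:b1}
\frac{p^2}{h}\|f-\psi g_y\|_{\Gamma_h}^2\lesssim\frac{h}{R^2}\Bigl(r^{d-1}+\frac{r^d}{h}\Bigr)\lesssim r^{d-2}.
\end{equation}

Let $v_y|_\kappa\in\PP_p$ be the Taylor polynomial of $f$ at a point $x_\kappa\in\kappa$. Put $B_\kappa:=B(x_\kappa,h)$ and
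\[
\delta_\kappa:=\|\nabla(f-v_y|_\kappa)\|_{L^\infty(B_\kappa)}\le h^p\sum_{|\alpha|=p}\frac{1}{\alpha!}\|\partial^\alpha\nabla f\|_{L^\infty(B_\kappa)}.
\]
The balls $B_\kappa$ have bounded overlap. The scaled embedding $H^2\subset L^\infty$ and Plancherel's theorem therefore give
\[
\sum_\kappa h^d\|\partial^\alpha\nabla f\|_{L^\infty(B_\kappa)}^2\lesssim(1+hk)^4k^{2p}\|\nabla f\|_{\R^d}^2 .
\]
Now $\sum_{|\alpha|=p}1/\alpha!=d^p/p!$ and $(dhk)^p/p!\le2^{-p}$. Hence
\[
\sum_\kappa h^d\delta_\kappa^2\lesssim p^44^{-p}r^{d-2}\lesssim p^{-2}r^{d-2}.
\]
As $|f-v_y|_\kappa|\le h\delta_\kappa$ on $\overline\kappa$ and $|\partial\kappa|\lesssim h^{d-1}$, it follows that
\[
\|\nabla_h(f-v_y)\|_\Omega^2+\frac{p^2}{h}\sum_\kappa\bigl\|f-v_y|_\kappa\bigr\|_{\partial\kappa}^2\lesssim r^{d-2}.
\]
Combine this with \eqref{eq:b1}, noting that $\jump{\psi g_y}=0$ on all faces, including those on $\partial\Omega$.
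\end{proof}

By a \emph{disc} we mean a $(d-1)$-dimensional ball in a hyperplane.

\begin{theorem}\label{thm:lower}
Let $\rho\equiv1$ and let Assumptions~\ref{ass:fine} and~\ref{ass:sub} hold. There is $C_*\ge2$, depending only on $\Omega$ and the constants in the hypotheses, such that the following statements hold whenever $pH/(qh)\ge C_*$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\HH\lesssim H/q$, $N_H\lesssim H^{-d}$, and $\HH$ is less than a quarter of the inradius of $\Omega$, then $K(P_{ad})\gtrsim p^2H^2/(q^2h\HH)$.
\item Suppose that $\Gamma_\HH$ contains a disc with centre $y_0$ and radius $R\eqsim H$, that $B(y_0,2R)\subset\Omega$, and that the fine elements adjoining one side of the disc lie in a single coarse element. Then $K(P_{ad})\gtrsim p^2H/(qh)$.
\item Suppose that $\Gamma_\HH$ contains a disc with centre $y_0$ and radius $R_0\gtrsim(H/q)\log(pH/h)$, and that for some $R\eqsim H$ a single coarse element contains $B(y_0,2R)$ and all fine elements that meet this ball. Then $K(P_{ad})\gtrsim p^2H/(qh)$.
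\end{enumerate}
\end{theorem}

\begin{proof}
Write $K:=K(P_{ad})\ge1$ and $r:=\theta\ell$, where the small constant $\theta\le1$ is chosen below. We then take $C_*:=40/\theta$, so that $r\ge40h/p$. In case (i), let $B(y_0,2R)$ be a largest ball in $\Omega$. In all cases $r\le R$ for small $\theta$. By Lemmas~\ref{lem:abstract} and~\ref{lem:bump}, for every $y$ there is $u_y\in V_0$ with
\begin{equation}\label{eq:uy}
\|\nabla_hu_y\|_\Omega^2+\frac{p^2}{h}\|g_y-u_y\|_{\Gamma_\HH\cap B(y_0,R)}^2\lesssim Kr^{d-2}.
\end{equation}
Here the trace of $u_y$ may be taken from either side of each face. In each case we shall choose a set $\Sigma\subset\Gamma_\HH\cap B(y_0,R)$ and a finite-dimensional space $X\subset L^2(\Sigma)$ such that
\begin{equation}\label{eq:X}
\frac{p^2}{h}\dist_{L^2(\Sigma)}(g_y,X)^2\lesssim Kr^{d-2}\qquad\text{for all }y\in\R^d.
\end{equation}

We first explain how \eqref{eq:X} is used. Let $m:=\sup_x|\Sigma\cap B(x,r)|$, and let $Y$ be the $r$-neighbourhood of $\Sigma$. The decay of $\varphi$ gives $\int_\Sigma g_y\lesssim m$. Thus, for $\xi\in X$ with $\|\xi\|_\Sigma=1$,
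\[
\int_{\R^d}\Bigl(\int_\Sigma g_y\xi\Bigr)^2dy\lesssim m\int_{\R^d}\int_\Sigma g_y\xi^2\,dy=mr^d.
\]
On the other hand, $\int_Y\|g_y\|_\Sigma^2\,dy\gtrsim r^d|\Sigma|$. Summing over an orthonormal basis of $X$, we find
\[
\int_Y\dist_{L^2(\Sigma)}(g_y,X)^2\,dy\ge r^d\bigl(c|\Sigma|-Cm\dim X\bigr),
\]
with $c,C>0$ depending only on $\varphi$. We shall check that $m\dim X\lesssim\theta^{d-1}|\Sigma|$. Fixing $\theta$ small enough and using \eqref{eq:X} then gives
\begin{equation}\label{eq:count}
K\gtrsim\frac{p^2}{h}\,r^2\,\frac{|\Sigma|}{|Y|}.
\end{equation}

(i) Let $\Sigma:=\Gamma_\HH\cap B(y_0,R)$, and let $X$ consist of the traces of $V_0$, taken from a fixed side of each face. Then \eqref{eq:X} follows from \eqref{eq:uy}, and $\dim X\lesssim q^dN_H\lesssim\ell^{-d}$. The subdomains that meet $B(y_0,R/2)$ have their closures in $B(y_0,R)$, and the divergence theorem gives $d|\Omega_i|\le\HH|\partial\Omega_i|$. Hence $|\Sigma|\gtrsim1/\HH$. Assumption~\ref{ass:sub} and $\HH\lesssim\ell$ give $m\lesssim\theta^{d-1}\ell^d/\HH$, so $m\dim X\lesssim\theta^{d-1}|\Sigma|$. As $|Y|\lesssim1$, \eqref{eq:count} gives the claim.

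(ii) Let $\Sigma$ be the disc and $X:=\PP_q|_\Sigma$. The projection $\Pi_h$ does not change a coarse function on a fine element that lies in one coarse element. Hence one of the traces of $u_y$ belongs to $X$, and \eqref{eq:X} holds. We have $m\dim X\lesssim(rq)^{d-1}\lesssim\theta^{d-1}|\Sigma|$ and $|Y|\lesssim r|\Sigma|$. So \eqref{eq:count} gives $K\gtrsim p^2\ell/h$.

(iii) By (ii) we may assume $R_0\le R$. Let $\Sigma$ be the disc, and put
\[
n:=\bigl\lceil\max\{6qR_0/R,\ 4\log_2(pH/h)\}\bigr\rceil\lesssim R_0/\ell,\qquad X:=\PP_n|_\Sigma .
\]
Again $m\dim X\lesssim\theta^{d-1}|\Sigma|$ and $|Y|\lesssim r|\Sigma|$, so only \eqref{eq:X} needs proof.

On $B(y_0,2R)$ the function $u_y$ is a single polynomial $u\in\PP_q$. The $L^\infty$--$L^2$ inverse inequality on the cube of centre $y_0$ and side $2R$ gives
\[
M_0:=\|\nabla u\|_{L^\infty(B(y_0,R))}\lesssim q^dH^{-d/2}\|\nabla_hu_y\|_\Omega .
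\]
V.~A.~Markov's coefficient inequality \cite{Ri} implies that a univariate polynomial $U$ of degree at most $q$ satisfies $|U^{(j)}(0)|\le(q/R)^j\max_{[-R,R]}|U|$. Apply this to the derivative of $u$ along each line through $y_0$. The Taylor polynomial $T\in\PP_n$ of $u$ at $y_0$ then satisfies, on $\Sigma$,
\[
|u-T|\le R_0M_0\sum_{j\ge n}\frac{(qR_0/R)^j}{j!}\lesssim2^{-n}R_0M_0 .
\]
Consequently
\[
\frac{p^2}{h}\|u-T\|_\Sigma^2\lesssim p^{2+2d}\,\frac Hh\,4^{-n}\|\nabla_hu_y\|_\Omega^2\le\|\nabla_hu_y\|_\Omega^2,
\]
and \eqref{eq:X} follows from \eqref{eq:uy}.
\end{proof}

\begin{remark}
Let $\Omega$ be the unit cube, and let the three partitions be nested uniform Cartesian grids with $H\le1/10$. Then (ii) applies to a disc in an interior coarse face, and (i) applies whenever the second term of $\KK$ is the larger one. Hence
\[
K(P_{ad})\eqsim\frac{p^2}{q}\frac Hh+\frac{p^2}{q^2}\frac{H^2}{h\HH}
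\]
for all such grids and degrees with $pH/(qh)\ge C_*$. Some restriction of this kind is necessary, since $K(P_{ad})\lesssim1$ when $V_H=V_h$.

Parts (i) and (iii) also apply to unstructured non-nested grids. For example, let $q=p$, $\T_\HH=\T_h$ and $H/h\ge C_*$, and suppose that a fine face placed as in (iii) contains a disc of radius $\gtrsim h$. Then (iii) and \eqref{eq:qp} give $K(P_{ad})\eqsim pH/h$ for $p\gtrsim(H/h)\log(pH/h)$.
\end{remark}

\appendix
\section{Proof of Theorem~\ref{thm:proj}}\label{app}

Here constants depend only on $c_*$ and $N$, and norms and inner products without a subscript are those of $L^2(\kappa)$. We extend $\phi$ to $\R^d$ with the same bounds. For Lipschitz $f$ we use the seminorm
\[
\EE(f):=\|f-\Pi f\|_{\partial\kappa}.
\]
We use the following known properties of a polytope that is star-shaped with respect to $B(0,c_*)$. The outward normal satisfies $x\cdot n\ge c_*$ on $\partial\kappa$, and the radial projection onto $\partial\kappa$ is Lipschitz outside $B(0,c_*/2)$; see \cite[Section 2]{CLM}. Moreover,
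\begin{equation}\label{eq:A0}
\|u\|_{\partial\kappa}\lesssim p\|u\|,\qquad\|\nabla u\|\lesssim p^2\|u\|\qquad(u\in\PP_p);
\end{equation}
see \cite{CDG} or \cite[Theorems 3.17 and 3.19]{CLM}.

\smallskip
\textbf{Step 1.} [Three inequalities] We claim that every Lipschitz $f$ satisfies
\begin{align}
\EE(f)^2&\lesssim\|f-\Pi f\|\,(\|f\|+\|\nabla f\|),\label{eq:A1}\\
\|\nabla\Pi f\|&\lesssim\|\nabla f\|+p\,\EE(f).\label{eq:A2}
\end{align}
If, in addition, $f$ vanishes at all points of $\overline\kappa$ within distance $\delta\le1$ of $\partial\kappa$, then
\begin{equation}\label{eq:A3}
\EE(f)^2\lesssim p\,\delta^{-1/2}\|f\|^2 .
\end{equation}

Inequality \eqref{eq:A1} is a form of the boundary stability result of \cite{CLM}. To prove it, put $u:=\Pi f$ and $e:=f-u$. Since $x\cdot\nabla u\in\PP_p$ is orthogonal to $e$, the divergence theorem gives
\[
c_*\EE(f)^2\le\int_{\partial\kappa}e^2\,x\cdot n=d\|e\|^2+2(e,x\cdot\nabla f).
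\]
Since $(e,\Delta u)=0$, we also have $\|\nabla u\|^2=(\nabla f,\nabla u)-\int_{\partial\kappa}e\,\partial_nu$. With \eqref{eq:A0}, this gives \eqref{eq:A2}.

For \eqref{eq:A3} we have $e=-u$ on $\partial\kappa$, so
\[
c_*\EE(f)^2\le\int_{\partial\kappa}u^2\,x\cdot n=d\|u\|^2+2(f,x\cdot\nabla u).
\]
Write $x=sy$ with $y\in\partial\kappa$ and $0<s<1$, and put $U(s):=u(sy)$. The operator $U\mapsto-s^{1-d}(s^d(1-s)U')'$ is symmetric for the weight $s^{d-1}$. On polynomials of degree at most $p$ its eigenvalues are $j(j+d)$, $0\le j\le p$. Hence
\[
\int_0^1(1-s)s^d|U'|^2\,ds\le p(p+d)\int_0^1U^2s^{d-1}\,ds.
\]
Integrating over the rays gives $\|(1-s)^{1/2}x\cdot\nabla u\|\lesssim p\|u\|$. Since $1-s\ge\dist(x,\partial\kappa)\ge\delta$ wherever $f\ne0$, and $\|u\|\le\|f\|$, we obtain \eqref{eq:A3}.

\smallskip
\textbf{Step 2.} [Dyadic decomposition] For $r\le1$ let $I_r:=\beta_r*\one_D$. Then $0\le I_r\le1$ and $|\nabla I_r|\lesssim1/r$. Also, $I_r=\one_D$ outside the $r$-neighbourhood of $\partial D$, which meets $B(0,2)$ in a set of measure $O(r)$. Put $r_k:=2^{-k}/p$, $k_*:=\lceil\log_2p\rceil$ and $f^*:=\phi I_{r_{k_*}}$. As $r_{k_*}\eqsim p^{-2}$,
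\[
\|\phi\one_D-f^*\|\lesssim p^{-1},\qquad\|\nabla f^*\|\lesssim p,\qquad\|f^*\|_{\partial\kappa}\lesssim1.
\]
Apply \eqref{eq:A0} to $\Pi(\phi\one_D-f^*)$ and \eqref{eq:A2} to $f^*$. The left-hand side of \eqref{eq:proj} is then $\lesssim1+\EE(f^*)$. Now write
\[
f^*=\phi I_{1/p}+\sum_{k=0}^{k_*-1}f_k,\qquad f_k:=\phi\,(I_{r_k/2}-I_{r_k}).
\]
The gradient of $\phi I_{1/p}$ has norm $O(p^{1/2})$ in $L^2((-1,1)^d)$. Truncation of its Legendre series on this cube gives an approximation from $\PP_p$ with $L^2$-error $O(p^{-1/2})$. So $\EE(\phi I_{1/p})\lesssim1$ by \eqref{eq:A1}. Likewise, $\|f_k\|\lesssim r_k^{1/2}$ and $\|\nabla f_k\|\lesssim r_k^{-1/2}$ give $\EE(f_k)\lesssim1$. This proves the logarithmic bound.

From now on $\kappa$ has at most $N$ faces. It remains to show that $\sum_k\EE(f_k)\lesssim1$.

\smallskip
\textbf{Step 3.} [Critical scales] Consider the hyperplanes that contain a face of $\kappa$ or bound one of the half-spaces defining $D$. Let $\mathcal L$ be the set of affine functions $L$ with $|\nabla L|=1$ that vanish on one of them. Define
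\[
a(L,L'):=\sup_{B(0,2)}|L-L'|,\qquad
\mathcal S:=\bigl(\{1,p^{-2}\}\cup\{a(L,L'):L,L'\in\mathcal L\}\bigr)\setminus\{0\},
\]
and put $b_k:=(pr_k)^2=4^{-k}$ and
\[
M_k:=\min_{a\in\mathcal S}\max\{a/b_k,\ b_k/a\}.
\]
The number $b_k$ is the distance from a face at which polynomials of degree $p$ just resolve a layer of width $r_k$. Since $\mathcal S$ has $O(1)$ elements, summing geometric series gives $\sum_kM_k^{-1/88}\lesssim1$. It therefore suffices to prove
\begin{equation}\label{eq:Agoal}
\EE(f_k)\lesssim M_k^{-1/88}\qquad(0\le k<k_*).
\end{equation}

Fix $k$, drop the index from $r_k$, $b_k$ and $M_k$, and put $t:=M^{-1/44}$. By Step 2 we may assume that $M$ exceeds any fixed constant. We have $p^{-2}<b\le1$, and $1,p^{-2}\in\mathcal S$. Hence
\begin{equation}\label{eq:scales}
Mp^{-2}\le b\le M^{-1},\qquad p\ge M,\qquad r=\frac{b}{p\sqrt b}\le bM^{-1/2}\le t .
\end{equation}

\smallskip
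\textbf{Step 4.} [Localization] Let $\{\psi_z\}$ be the tensor-product hat functions on the lattice $(t/2)\mathbb Z^d$. They form a partition of unity, $\psi_z$ is supported in $B(z,t)$, and $|\nabla\psi_z|\lesssim1/t$. We need only the $O(t^{-d})$ nodes for which $B(z,t)$ meets $\overline\kappa$. By radial projection of a segment, any two points of $\partial\kappa\cap B(z,3t)$ are joined by a path in $\partial\kappa\cap B(z,C_1t)$, for some $C_1=C_1(c_*)\ge3$.

Call $z$ \emph{bad} if two distinct hyperplanes of Step 3 intersect inside $B(z,C_1t)$, and \emph{good} otherwise. The function $f^{\rm bad}:=f_k\sum_{z\text{ bad}}\psi_z$ is bounded and has gradient $O(1/r)$. It is supported within distance $r$ of one of $O(1)$ hyperplanes, and within distance $O(t)$ of one of $O(1)$ affine subspaces of dimension $d-2$. Projecting onto each hyperplane shows that this support has measure $O(rt)$ in $\kappa$. By \eqref{eq:A1},
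\begin{equation}\label{eq:bad}
\EE(f^{\rm bad})\lesssim t^{1/2}.
\end{equation}

Let $z$ be good. The hyperplanes cut $B(z,C_1t)$ in disjoint discs, and the jump of $\one_D$ across each disc is constant. In this ball, $\one_D$ is therefore almost everywhere a constant plus $O(1)$ terms $\pm\one_{\{L>0\}}$ with $L\in\mathcal L$. Put
\[
\Phi(s):=\int_{\{x_1<s\}}\beta,\qquad\zeta(s):=\Phi(2s)-\Phi(s).
\]
The function $\zeta$ is smooth, odd and supported in $[-1,1]$. Since $\beta$ is radial and $r\le t$, the function $\psi_zf_k$ is a sum of $O(1)$ terms $\pm f$ with
\[
f=\phi\,\psi_z\,\zeta(L/r),\qquad\|f\|\lesssim r^{1/2},\qquad\|\nabla f\|\lesssim r^{-1/2}.
\]
In Steps 5 and 6 we show that each such term satisfies
\begin{equation}\label{eq:good}
\EE(f)^2\lesssim t^{-4}M^{-1/4}.
\end{equation}

If $B(z,3t)$ meets $\partial\kappa$, the choice of $C_1$ and the disjointness of the discs show that $\partial\kappa\cap B(z,3t)$ lies in a single hyperplane. As $\kappa$ is a Lipschitz domain, there is then $L'\in\mathcal L$ with
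\begin{equation}\label{eq:half}
\kappa\cap B(z,3t)=\{L'>0\}\cap B(z,3t).
\end{equation}
In this situation we choose the sign of $L$ so that $a:=a(L,L')\le a(-L,L')$. By the definition of $M$, either $a\ge Mb$ or $a\le b/M$.

\smallskip
\textbf{Step 5.} [Layers far from the boundary] Suppose that $B(z,3t)$ does not meet $\partial\kappa$, or that \eqref{eq:half} holds with $a\ge Mb$. We claim that $f$ vanishes within a distance $\delta\eqsim tMb$ of $\partial\kappa$. In the first case this is clear, because $Mb\le1$.

In the second case, let $x$ be in the support of $f$, and let $y\in B(z,2t)$ be its projection onto $\{L=0\}$. Let $\alpha\in[0,\pi/2]$ be the angle between the two hyperplanes. They are distinct and $z$ is good, so $L'$ has no zero on $\{L=0\}\cap B(y,t)$. Hence $|L'(y)|\ge t\sin\alpha$. For one choice of sign we have $|\nabla L'\mp\nabla L|\le2\sin\alpha$, and $|y|\le2$. Therefore
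\[
a\le|L'(y)|+8\sin\alpha\le9|L'(y)|/t.
\]
It follows that $|L'(x)|\ge tMb/9-r\gtrsim tMb$, since $r\le b$ and $tM$ is large. By \eqref{eq:half}, $\dist(x,\partial\kappa)\ge\min\{|L'(x)|,2t\}$, which proves the claim.

Now \eqref{eq:A3} gives $\EE(f)^2\lesssim pr(tMb)^{-1/2}=(tM)^{-1/2}$, and \eqref{eq:good} follows.

\smallskip
\textbf{Step 6.} [Layers close to the boundary] Suppose that \eqref{eq:half} holds with $a\le b/M$. Then $|L|\le3$ on $\kappa$, and $L\ge-a$ on $\kappa\cap B(z,3t)$. We approximate $f$ by a product of three polynomials, each of degree at most $p/3$.

Let $\nu:=\lfloor c_1pt^4\rfloor$ with $0<c_1\le1/3$, and let $U$ be the $L^2(-a,3)$-projection of $\zeta(\cdot/r)$ onto univariate polynomials of degree $\nu$. The Legendre differential equation and \eqref{eq:scales} give
\begin{equation}\label{eq:leg}
\begin{aligned}
\|\zeta(\cdot/r)-U\|_{(-a,3)}^2
&\le\frac{1}{(\nu+1)^2}\int_{-a}^3(s+a)(3-s)\frac{\zeta'(s/r)^2}{r^2}\,ds\\
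&\lesssim\frac{a+r}{p^2t^8r}=\frac{r}{t^8}\,\frac{a+r}{b}\lesssim t^{-8}M^{-1/2}r .
\end{aligned}
\end{equation}
Also $\|U\|_{(0,3)}\lesssim r^{1/2}$. The growth bound for polynomials outside an interval gives $\max_{[-3,3]}|U|\lesssim C_2^\nu r^{1/2}$, with an absolute constant $C_2$. We fix $c_1$ so that $C_2^\nu\le\exp(pt^4/42)$.

This growth is suppressed by a fast decreasing polynomial (cf.\ \cite{IT}), for which the standard binomial construction suffices. Let $m:=\lfloor p/6\rfloor\ge p/7$ and $\omega(x):=|x-z|^2/9$, so that $0\le\omega\le1$ on $\kappa$. Set
\[
J:=\sum_{0\le i\le5mt^2/9}\binom mi\omega^i(1-\omega)^{m-i}.
\]
On $\kappa$ we have $0\le J\le1$. Hoeffding's inequality states that the mean of $m$ independent Bernoulli variables exceeds its expectation by $\epsilon$ with probability at most $\exp(-2m\epsilon^2)$, and likewise for a deficit. With $\epsilon=4t^2/9$ it gives
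\[
1-J\le\exp(-pt^4/21)\ \text{ on }\kappa\cap B(z,t),\qquad
J\le\exp(-pt^4/21)\ \text{ on }\kappa\setminus B(z,3t).
\]

Finally, Jackson's theorem provides a polynomial $W$ of degree at most $p/3$ with $|\phi\psi_z-W|\lesssim1/(pt)$ on $[-1,1]^d$. Thus $|W|\lesssim1$ and $|\phi\psi_z-WJ|\lesssim1/(pt^4)$ on $\kappa$.

Let $P:=WJ\,U(L)\in\PP_p$. On $\kappa\cap B(z,3t)$ we write
\[
f-P=(\phi\psi_z-WJ)\,\zeta(L/r)+WJ\,\bigl(\zeta(L/r)-U(L)\bigr).
\]
By \eqref{eq:leg}, its $L^2$-norm on this set is $\lesssim t^{-4}(p^{-1}+M^{-1/4})r^{1/2}$. On $\kappa\setminus B(z,3t)$ we have $f=0$ and
\[
|P|\lesssim\exp(-pt^4/42)\,r^{1/2}\lesssim r^{1/2}/(pt^4).
\]
Since $p\ge M$, we conclude that $\|f-\Pi f\|\le\|f-P\|\lesssim t^{-4}M^{-1/4}r^{1/2}$. Now \eqref{eq:A1} gives \eqref{eq:good}.

\smallskip
\textbf{Step 7.} [Conclusion] There are $O(t^{-d})$ good nodes, and $d\le3$. By \eqref{eq:bad} and \eqref{eq:good},
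\[
\EE(f_k)\lesssim t^{1/2}+t^{-5}M^{-1/8}=2M^{-1/88}.
\]
This is \eqref{eq:Agoal}, and the proof is complete. \qed

\end{document}
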